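\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\one}{\mathbf{1}}

\title{Ranking Tasks by Value: A Short Proof of the\\ Coverage Guarantee for Policy Committees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A policy committee is a small set of policies that should contain a near-optimal one for most tasks drawn from an unknown distribution. The main theorem of Ge et al.\ (2025) states that, for Lipschitz rewards, such a committee can be learned from a number of tasks that does not depend on the dimension of the task parameters. We give a short, self-contained proof with the same sample size, tolerance and coverage. It rests on one observation: within a cluster, the policy of the sampled task with the highest value meets the usual guarantee for the policy of the unknown cluster center. One exponential moment and a union bound then finish the argument. A somewhat longer calculation gives the same guarantee for a greedy rule that takes polynomial time in every dimension. Our algorithm trains and evaluates one policy per sampled task. We show that access to values cannot be dropped, and that the clustering theorem used in the original proof fails in high dimension.
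\end{abstract}

\section{Introduction}

When the tasks facing a reinforcement learning (RL) agent differ widely, one policy may be unable to serve them all. \citet{ge2025} propose keeping $K$ policies and measuring the probability that at least one is near-optimal on a fresh task. Their main guarantee, Theorem~3.7 of that paper, compares this probability with the largest mass $p$ that $K$ cubes of radius $\epsilon$ can capture in parameter space. It says that $9\log(5/\alpha)/(2\beta^2)$ sampled tasks suffice to reach coverage $(1-1/e)(p-K\beta)$ with confidence $1-\alpha$.

The original proof first learns the cubes. It searches over intersections of coordinate intervals, follows the greedy rounds by an induction that moves back and forth between empirical and true mass, and finally transfers policies from the cube centers. The induction (their Lemma~D.1) applies Hoeffding's inequality to cubes that were chosen using the same sample. This gap cannot be closed, because the resulting claim about cubes is false in high dimension (Section~\ref{S:necessary}).

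The theorem about policies is nevertheless true, and it becomes easier once we stop looking for cubes. A sampled task is within $2\epsilon$ of the other tasks in its cube, whereas the center is within $\epsilon$. Using a sampled task as the representative therefore seems to double the loss. But the usual transfer bound pays for distance twice: once because the policy's value can fall, and once because the optimal value can rise. \emph{If the representative has the highest value in its cube, the second payment disappears.} So we may choose the committee among the $n$ policies trained on the sample, which leaves at most $n^K$ committees to control.

Our results are as follows.
\begin{itemize}[itemsep=0pt,topsep=2pt,leftmargin=*]
\item \textbf{A Short Proof.} We prove the guarantee with its original constants (Theorem~\ref{thm:main}). The whole proof is in Appendices~\ref{A:lemma} and~\ref{A:main}. It needs no geometric search and no induction, and its only tail bound is Markov's inequality.
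\item \textbf{Efficient Selection in Any Dimension.} The same guarantee holds for a greedy rule that takes $O(n^2(d+K))$ operations for $d$-dimensional tasks (Theorem~\ref{thm:greedy}). The original clustering algorithm is exponential in $d$.
\item \textbf{The Need for Values.} No algorithm that sees only task parameters and the policies returned by an RL solver can meet the guarantee (Proposition~\ref{prop:blind}).
\end{itemize}
The second and third results are supplements and are not used in the first.

\medskip
\noindent\textbf{Related Work: }
The closest work is that of \citet{ge2025}, to whom the model and the statement are due. We know of no other proof of their theorem. Our tools come from three areas.

\noindent\textit{Policy Transfer:}
Bounds on the loss caused by changing the reward are standard \citep[e.g.,][]{barreto2017}. \citet{mahmud2013} represent a cluster of MDPs by the member with the smallest worst-case distance to the others. \citet{cho2026} cover a task space greedily, using a directed loss measured against a policy's value on its own task, and bound the number of sources needed. Replacing an unknown center by a data point at twice the radius is the classical device for $k$-center \citep{gonzalez1985,hochbaum1985}. What we add is that choosing this point by value cancels the factor of two.

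\noindent\textit{Sample Compression:}
We condition on the few examples that define a hypothesis and test it on the rest. This argument is due to \citet{littlestone1986}; see \citet{graepel2005} for the case of nonzero empirical error. The set covering machine of \citet{marchand2002} combines it with a greedy choice of balls centered at sample points. The exponential moment method is that of \citet{chernoff1952}.

\noindent\textit{Portfolio Selection:}
The greedy coverage bound is classical \citep{nemhauser1978}. Learning a portfolio from sampled instances is studied by \citet{balcan2021} for piecewise-constant performance functions, and by \citet{neoh2026} for a fixed finite pool of experts. Here the candidates come from the sample itself, and the policy class is arbitrary.

\section{Model}
\label{S:model}

We work in the setting of \citet[Section~3.3]{ge2025}. A task is a parameter $\theta\in\mathbb{R}^d$ drawn from a distribution $\Gamma$. All tasks share their states, actions, initial distribution and transitions. Their rewards satisfy
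\[
\sup_{s,a}|r_\theta(s,a)-r_{\theta'}(s,a)|\le L\|\theta-\theta'\|_\infty .
\]
For a policy $\pi$ in a fixed class, let $V_\theta^\pi=\mathbb{E}\sum_t\gamma^t r_\theta(s_t,a_t)$, and let $V_\theta^*$ be the best value in the class. Write $H=\sum_t\gamma^t$ for the total weight of an episode. Thus $H=(1-\gamma^{h+1})/(1-\gamma)$ for $\gamma<1$ and $t=0,\dots,h$, and $H=h$ for an undiscounted episode with $h$ rewards.\footnote{For $\gamma=1$ the original statement has tolerance $2Lh\epsilon+\eta$, although its sums run over $t=0,\dots,h$. There $h$ must be read as the number of rewards. Otherwise $h=\eta=0$, $r_\theta(a)=-|\theta-a|$ and $\Gamma$ uniform on $[-\epsilon,\epsilon]$ would be a counterexample.} The law of a trajectory under $\pi$ does not depend on the task, so
\begin{equation}\label{E:lip}
|V_\theta^\pi-V_{\theta'}^\pi|\le LH\|\theta-\theta'\|_\infty .
\end{equation}

\begin{definition}
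A set of policies $\Pi$ is a \emph{$(\Delta,q)$-cover} for $\Gamma$ if
$\Gamma\{\theta:\max_{\pi\in\Pi}V_\theta^\pi\ge V_\theta^*-\Delta\}\ge q$.
\end{definition}

A \emph{cube} is a closed $\ell_\infty$-ball of radius $\epsilon$. Throughout, $U$ is a union of $K$ cubes of maximum mass, and $p=\Gamma(U)$. This is the optimal parameter coverage, written $1-\delta^*(K,\epsilon)$ by \citet{ge2025}. The learner knows neither $U$ nor $p$.

As in the original theorem, a \emph{solver} returns for any task $\theta$ a policy $\pi$ with $V_\theta^\pi\ge V_\theta^*-\eta$. If it is randomized, separate runs use independent randomness. Our algorithm also uses the value $V_\theta^\pi$ of the returned policy. A task specifies its rewards and transitions, so this number is determined by the input; in a finite MDP it is computed by backward induction. Section~\ref{S:necessary} shows that the theorem is false for learners without such access. We take all maps to be measurable, and logarithms are natural.

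\section{Algorithms for Selecting a Policy Committee}

We first describe the algorithm and the deterministic fact behind it. We then state the guarantee, its efficient version, and the limit on learners that ignore values.

\subsection{Algorithmic Framework}

The algorithm trains first and selects afterwards.
\begin{enumerate}[itemsep=0pt,topsep=2pt,leftmargin=*]
\item \textsc{Sample} tasks $\theta_1,\dots,\theta_n$ independently from $\Gamma$.
\item \textsc{Train} a policy $\pi_i$ on each $\theta_i$ with the solver, and record $v_i=V_{\theta_i}^{\pi_i}$.
\item \textsc{Select} a set $\hat J$ of $K$ indices that maximizes the score $M$ defined below, and return $\Pi=\{\pi_j:j\in\hat J\}$. (If $K>n$, take all indices.)
\end{enumerate}

\begin{definition}
Index $j$ \emph{dominates} index $i$ if $\|\theta_i-\theta_j\|_\infty\le2\epsilon$ and $v_j\ge v_i$. The \emph{score} $M(J)$ of $J\subseteq\{1,\dots,n\}$ is the number of indices dominated by some member of $J$.
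\end{definition}

\subsection{Selection by Value}

Let $N(A)=|\{i:\theta_i\in A\}|$, and let
\[
G_J=\Bigl\{\theta:\ \max_{j\in J}V_\theta^{\pi_j}\ge V_\theta^*-2LH\epsilon-\eta\Bigr\}
\]
be the set of tasks served by the policies indexed by $J$. The next lemma says that, on the sample, the selected committee serves at least as many tasks as lie in the unknown optimal cubes.

\begin{lemma}\label{lem:top}
(a) Every $J$ satisfies $N(G_J)\ge M(J)$. (b) Some $J$ with $|J|\le K$ satisfies $M(J)\ge N(U)$.
\end{lemma}

For part (b) we take the highest-valued sampled task in each cube. The proof is in Appendix~\ref{A:lemma}.

\subsection{Theoretical Analysis}

We can now state the main theorem of \citet{ge2025} for our algorithm.

\begin{theorem}\label{thm:main}
Let $\alpha\in(0,1)$, $\beta>0$ and $n\ge\frac{9\log(5/\alpha)}{2\beta^2}$. With probability at least $1-\alpha$, the committee $\Pi$, which has at most $K$ members, is a
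\[
\Bigl(2LH\epsilon+\eta,\ \bigl(1-\tfrac1e\bigr)(p-K\beta)\Bigr)\text{-cover for }\Gamma .
\]
\end{theorem}

The set $G_J$ depends on only $K$ of the sampled tasks, so the others form an independent test set for it. If its true mass is below the target, it is exponentially unlikely to contain as many sample points as $U$. By Lemma~\ref{lem:top}, the selected set always does. Appendix~\ref{A:main} gives the calculation.

The theorem makes no claim about running time, and exact selection examines up to $n^K$ sets. This search can be avoided. \emph{Greedy selection} starts from the empty set and, $K$ times, adds a new index that increases $M$ the most. It resembles the Greedy Elimination heuristic of \citet{ge2025}, with domination in place of $\epsilon$-closeness.

\begin{theorem}\label{thm:greedy}
Theorem~\ref{thm:main} also holds for greedy selection, which takes $O(n^2(d+K))$ arithmetic operations and comparisons after training.
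\end{theorem}

The proof is in Appendix~\ref{A:greedy}. This result is consistent with the hardness theorem of \citet[Theorem~3.3]{ge2025}, which concerns finding a cube that contains many points. Our algorithm never produces one.

\subsection{Why Values Are Needed}
\label{S:necessary}

If each $v_i$ is only an estimate with error at most $\xi$, the proof of Lemma~\ref{lem:top}(a) loses $2\xi$ and nothing else changes. Both theorems then hold with tolerance $2LH\epsilon+\eta+2\xi$. Some loss is unavoidable. Call a learner \emph{$\xi$-coarse} if its only information consists of the sampled parameters, the solver's output at parameters of its choice, and answers to queries for $V_\theta^\pi$ that may be wrong by up to $\xi$.

\begin{proposition}\label{prop:blind}
Let $K=L=H=\epsilon=1$ and $\eta=0$. Fix $n$ and $\xi>0$, and let $d$ be large enough. For every $\xi$-coarse learner there is an instance with $p=1$ on which, with probability at least $1/6$, its policy is within $2$ of optimal on a set of tasks of mass at most $0.61$.
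\end{proposition}

The proof is in Appendix~\ref{A:blind}. For $\alpha=0.1$ and $\beta=0.03$, Theorem~\ref{thm:main} promises coverage above $0.613$ with probability $0.9$, so no coarse learner meets it.

In particular, consider a learner that finds a cube from the sampled parameters and runs the solver at its center. It is coarse, and by~\eqref{E:lip} its policy is within $2$ of optimal throughout the cube. Its cube therefore has mass at most $0.61$ with probability at least $1/6$ on some instance. Hence the parameter-cover guarantee of \citet[Theorem~3.4]{ge2025} cannot hold with a sample size independent of $d$, for any clustering algorithm.

\section{Conclusion and Limitations}

The coverage guarantee for policy committees follows from choosing representatives by value and applying a sample compression argument. The proof uses nothing about a cube beyond its diameter, which explains why the dimension does not appear. The price is in training: we run the solver and evaluate its output $n$ times, whereas \citet{ge2025} run it $K$ times. Proposition~\ref{prop:blind} shows that values must be consulted, but not that $n$ runs are necessary. Like the original theorem, our results assume shared dynamics. They do not bear on the empirical findings of that paper.

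\begin{thebibliography}{99}

\bibitem[Balcan et al.(2021)]{balcan2021}
M.-F. Balcan, T. Sandholm, and E. Vitercik. Generalization in portfolio-based algorithm selection. In \emph{AAAI}, 2021. arXiv:2012.13315.

\bibitem[Barreto et al.(2017)]{barreto2017}
A. Barreto, W. Dabney, R. Munos, J. J. Hunt, T. Schaul, H. van Hasselt, and D. Silver. Successor features for transfer in reinforcement learning. In \emph{NeurIPS}, 2017.

\bibitem[Chernoff(1952)]{chernoff1952}
H. Chernoff. A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations. \emph{Annals of Mathematical Statistics}, 23:493--507, 1952.

\bibitem[Cho et al.(2026)]{cho2026}
J.-H. Cho, H. Zhang, S. Du, R. Dong, and C. Wu. Formalizing and estimating task-space complexity for zero-shot generalization. arXiv:2606.20967, 2026.

\bibitem[Ge et al.(2025)]{ge2025}
L. Ge, M. Lanier, A. Sarkar, B. Guresti, C. Zhang, and Y. Vorobeychik. Learning policy committees for effective personalization in MDPs with diverse tasks. In \emph{ICML}, PMLR 267:18966--18988, 2025. arXiv:2503.01885.

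\bibitem[Gonzalez(1985)]{gonzalez1985}
T. F. Gonzalez. Clustering to minimize the maximum intercluster distance. \emph{Theoretical Computer Science}, 38:293--306, 1985.

\bibitem[Graepel et al.(2005)]{graepel2005}
T. Graepel, R. Herbrich, and J. Shawe-Taylor. PAC-Bayesian compression bounds on the prediction error of learning algorithms for classification. \emph{Machine Learning}, 59:55--76, 2005.

\bibitem[Hochbaum and Shmoys(1985)]{hochbaum1985}
D. S. Hochbaum and D. B. Shmoys. A best possible heuristic for the $k$-center problem. \emph{Mathematics of Operations Research}, 10:180--184, 1985.

\bibitem[Hoeffding(1963)]{hoeffding1963}
W. Hoeffding. Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association}, 58:13--30, 1963.

\bibitem[Littlestone and Warmuth(1986)]{littlestone1986}
N. Littlestone and M. K. Warmuth. Relating data compression and learnability. Manuscript, University of California, Santa Cruz, 1986.

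\bibitem[Marchand and Shawe-Taylor(2002)]{marchand2002}
M. Marchand and J. Shawe-Taylor. The set covering machine. \emph{Journal of Machine Learning Research}, 3:723--746, 2002.

\bibitem[Nemhauser et al.(1978)]{nemhauser1978}
G. L. Nemhauser, L. A. Wolsey, and M. L. Fisher. An analysis of approximations for maximizing submodular set functions---I. \emph{Mathematical Programming}, 14:265--294, 1978.

\bibitem[Neoh et al.(2026)]{neoh2026}
T. Y. Neoh, N. Teh, J. Q. Chooi, P. W. Goldberg, and M. Tambe. Efficient ensemble selection from binary and pairwise feedback. arXiv:2605.09588, 2026.

\bibitem[Okamoto(1958)]{okamoto1958}
M. Okamoto. Some inequalities relating to the partial sum of binomial probabilities. \emph{Annals of the Institute of Statistical Mathematics}, 10:29--35, 1958.

\end{thebibliography}

\appendix

\section{Proof of Lemma~\ref{lem:top}}
\label{A:lemma}

\begin{proof}
(a) If $j\in J$ dominates $i$, then $\theta_i\in G_J$, because~\eqref{E:lip} gives
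\[
V_{\theta_i}^{\pi_j}\ \ge\ v_j-2LH\epsilon\ \ge\ v_i-2LH\epsilon\ \ge\ V_{\theta_i}^*-\eta-2LH\epsilon .
\]
(b) From each cube of $U$ that contains a sampled task, choose one with the largest $v_j$. A cube has diameter $2\epsilon$, so $j$ dominates every $i$ with $\theta_i$ in that cube.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}
\label{A:main}

\begin{proof}
Put $c=1-1/e$. We may assume $K\beta<p\le1$, since the claim is otherwise vacuous. The sample size gives $n\beta^2\ge\frac92\log5>7.2$, and in particular $n>K$. Call a $K$-element set $J$ \emph{bad} if $\Gamma(G_J)<c(p-K\beta)$, and define
\[
W_J=\one[J\text{ is bad}]\cdot c^{\,N(U)-N(G_J)} .
\]
Lemma~\ref{lem:top} gives $N(G_{\hat J})\ge M(\hat J)\ge N(U)$. So if $\hat J$ is bad, then $\sum_JW_J\ge1$. By Markov's inequality, it suffices to show $\sum_J\mathbb{E}W_J\le\alpha$.

Fix $J$ and condition on $(\theta_j,\pi_j)_{j\in J}$. This fixes $G_J$ and leaves the other $n-K$ tasks independent with law $\Gamma$. If $J$ is bad, then $W_J=\prod_{i=1}^n w(\theta_i)$, where
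\[
w=c^{\,\one_U-\one_{G_J}}\ \le\ 1+\tfrac1e\bigl(\one_{G_J}/c-\one_U\bigr).
\]
(The two sides agree off $U\cap G_J$, and on that set $w=1$.) Hence $\int w\,d\Gamma\le1-K\beta/e$. Each of the $K$ factors with $i\in J$ is at most $1/c$. Summing over $J$ and using $c\le1-K\beta/e\le(1-\beta/e)^K$, we obtain
\[
\sum_J\mathbb{E}W_J\ \le\ n^Kc^{-K}(1-K\beta/e)^{n-K}\ \le\ \bigl[\,n\,c^{-2}(1-\beta/e)^n\bigr]^K .
\]

It remains to check that the bracket is at most $\alpha$. As $\beta<1$,
\[
-\log(1-\beta/e)\ \ge\ \frac\beta e+\frac{\beta^2}{2e^2}\ \ge\ \frac\beta5+\frac{2\beta^2}9 .
\]
Also $n\le(n\beta)^2/7$, and $t^2e^{-t/5}\le100/e^2$ for all $t\ge0$. The bracket is therefore at most
\[
\frac{(n\beta)^2e^{-n\beta/5}}{7c^2}\cdot e^{-2n\beta^2/9}\ \le\ \frac{100}{7(e-1)^2}\cdot\frac\alpha5\ <\ \alpha .\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:greedy}}
\label{A:greedy}

We use the inequality of \citet{hoeffding1963}: if $X\sim\mathrm{Bin}(n,\mu)$ and $t\ge0$, then each of $\Pr[X\ge n(\mu+t)]$ and $\Pr[X\le n(\mu-t)]$ is at most $e^{-2nt^2}$.

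\begin{proof}
The domination relation takes $O(n^2d)$ operations to tabulate, and each round takes $O(n^2)$. For $K=1$ greedy selection is exact, so let $K\ge2$. Keep the notation of Appendix~\ref{A:main} and the assumption $K\beta<p$. Put
\[
g=c+\frac1{2eK},\qquad u=p-K\beta,\qquad s=\Bigl(K-\frac7{12}\Bigr)\beta,\qquad
E=\max\Bigl\{\frac{nK^2\beta^2}2,\ \frac{n\beta}4\Bigr\}.
\]

\noindent\textbf{Coverage of the sample.}
By Lemma~\ref{lem:top}(b), when the current score is $m$, some index adds at least $(N(U)-m)/K$. After $K$ rounds,
\[
M(\hat J)\ge\bigl(1-(1-1/K)^K\bigr)N(U)\ge gN(U).
\]
The last step holds because
\[
K\log\Bigl(1-\frac1K\Bigr)=-1-\sum_{k\ge1}\frac1{(k+1)K^k}\le-1-\sum_{k\ge1}\frac1{k(2K)^k}=-1+\log\Bigl(1-\frac1{2K}\Bigr).
\]
By Hoeffding's inequality, $N(U)\ge n(p-\beta/3)$ except with probability $\alpha/5$. Also $K<1/\beta<n\beta/7\le gn\beta/4$. So, outside this exceptional event, Lemma~\ref{lem:top}(a) shows that $J=\hat J$ satisfies
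\begin{equation}\label{E:count}
|\{i\notin J:\theta_i\in G_J\}|\ \ge\ gn\bigl(p-\tfrac\beta3-\tfrac\beta4\bigr)\ =\ gn(u+s).
\end{equation}

\noindent\textbf{One bad set.}
Fix $J$ and condition on $(\theta_j,\pi_j)_{j\in J}$. If $J$ is bad, then~\eqref{E:count} has probability at most $P=\Pr[X\ge gn(u+s)]$, where $X\sim\mathrm{Bin}(n,cu)$. We claim that $P\le e^{-E}$. First, since $K\ge2$,
\[
g(u+s)-cu\ \ge\ gs\ =\ \Bigl(cK+\frac1{2e}-\frac{7c}{12}-\frac7{24eK}\Bigr)\beta\ \ge\ (0.63K-0.24)\beta\ \ge\ \frac{K\beta}2 .
\]
Hoeffding's inequality thus gives $P\le e^{-nK^2\beta^2/2}$. The second bound is a form of the inequality of \citet{okamoto1958}, which we derive directly. Let $a=2g/c-1>1$, so that $\log a\ge2(a-1)/(a+1)=2(g-c)/g$. Markov's inequality for $a^X$ gives
\[
P\ \le\ \exp\bigl(ncu(a-1)-gn(u+s)\log a\bigr)\ \le\ e^{-2n(g-c)s}\ =\ e^{-ns/(eK)}\ \le\ e^{-n\beta/4},
\]
where we used $s/K\ge17\beta/24$. This proves the claim.

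\noindent\textbf{All bad sets.}
The failure probability is now at most $\alpha/5+n^Ke^{-E}$. From $n\beta^2>7.2$ we get $E\ge3.6K^2\ge14.4$ and $n\le(4E)^2/7.2\le(1.5E)^2$. Therefore
\[
\frac{K\log n}{E}\ \le\ \frac{2\log(1.5E)}{\sqrt{3.6E}}\ \le\ \frac{2\log21.6}{7.2}\ <\ \frac89 ,
\]
since the second expression decreases for $E\ge14.4$. Finally $E\ge2n\beta^2\ge9\log(5/\alpha)$, so $n^Ke^{-E}\le e^{-E/9}\le\alpha/5$.
\end{proof}

\section{Proof of Proposition~\ref{prop:blind}}
\label{A:blind}

\begin{proof}
We draw the instance at random. Let $\sigma\in\{-1,1\}^d$ be uniform, and let $\Gamma$ be uniform on the points $x_i=2\sigma_i\mathbf{e}_i$, where $\mathbf{e}_1,\dots,\mathbf{e}_d$ is the standard basis. All these points lie in the cube centered at $\sigma$, so $p=1$. Mark each index independently with probability $4/5$, and let $Y$ be the set of points with marked indices. There is one state and one step, and a policy is an action $a\in\mathbb{R}^d$. Its reward is
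\[
r_\theta(a)=-\|\theta-a\|_\infty-f(a),\qquad f(a)=\min\{\xi,\operatorname{dist}_\infty(a,Y)\},
\]
with $f=\xi$ if $Y$ is empty. This reward is $1$-Lipschitz in $\theta$. Since $f$ is $1$-Lipschitz, $a=\theta$ is optimal for task $\theta$. Let the solver return this action, and answer each value query with $-\|\theta-a\|_\infty$. These answers do not depend on the instance. The learner's output $a$ is thus a function of its own randomness, the sampled indices and their signs.

The output equals at most one $x_i$ and is independent of the marks, so $a\notin Y$ with probability at least $1/5$. Call an index $i$ \emph{missed} if it is unsampled and marked, and $\sigma_ia_i\le0$. Given the sample and $a$, each of the at least $d-n$ unsampled indices is missed independently with probability at least $2/5$. For large $d$, at least $0.39d$ indices are therefore missed with probability at least $29/30$.

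Both events hold with probability at least $1/5-1/30=1/6$. In that case every missed $i$ has $V_{x_i}^*=0$ and
\[
r_{x_i}(a)\le-|2\sigma_i-a_i|-f(a)<-2 ,
\]
so the tasks on which $a$ is within $2$ of optimal have mass at most $0.61$. By averaging, this happens with probability at least $1/6$ for some fixed choice of signs and marks.
\end{proof}

\end{document}
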